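\documentclass[english]{extarticle}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{float}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LO}{\mathrm{LO}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Frank-Wolfe for a sum of functions:\\ the cost of sampling without replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the order of reading the summands affects projection-free minimization of an average of $m$ smooth convex functions. Suppose that an algorithm makes $N\gtrsim m\log m$ visits to summands and at most $N$ calls to a linear optimization oracle. Up to logarithmic factors, the optimal error is of order $m/N$ for a fixed cyclic order, $m^{1/3}/N$ for passes without replacement, and $1/N$ when sampling with replacement is allowed. The middle rate is attained under random reshuffling by a new bagged Frank-Wolfe method, and no adaptive choice of permutations improves it. The upper bounds hold in the Euclidean, $\ell_1$ and nuclear norms, among others. The lower bounds hold in sufficiently high dimension, for all randomized algorithms in the nuclear norm and for methods of Frank-Wolfe type in the Euclidean norm. In the same settings we determine the trade-off between passes and oracle calls, from one call per pass to one call per visit.
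\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{prob}
f^*:=\min_{x\in\Omega}\Big\{f(x):=\frac1m\sum_{i=1}^m f^i(x)\Big\}.
\end{equation}
Here $\R^d$ carries a norm $\|\cdot\|$, the set $\Omega$ is compact and convex with diameter at most $C_\Omega$, and every $f^i$ is convex and $L$-smooth. Errors are measured in units of $\Gamma:=LC_\Omega^2$.

When $m$ is large, one works with a single summand at a time. When projection onto $\Omega$ is expensive, one uses a linear optimization (LO) oracle, as in the Frank-Wolfe method (FW) \cite{frank,jag}. Shah \cite{shah} combined the two in an incremental FW method, which reads the summands cyclically and calls the oracle after each one. The analysis gives an error of order $m\Gamma/N$ after $N$ steps. That paper asks in effect for the smallest number of gradient evaluations, and it remarks that the analysis changes little if the summands are reshuffled after every cycle.

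Two questions remain. What is the best dependence on $m$, and does it depend on the order? Experience with stochastic gradient descent suggests that reshuffling should be at least as good as independent sampling. We show that for projection-free methods it is polynomially better than the cyclic order, but polynomially worse than independent sampling.\\

\textbf{Contributions:} Consider algorithms that make $N=mP$ visits to summands and $M$ calls to the LO oracle, where $P\le M\le N$ and $P\ge4+2\lceil\log_2N\rceil$. We obtain the following errors, in units of $\Gamma$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Access to the summands & General $M$ & $M=N$\\ \hline
$P$ passes in a fixed cyclic order & $1/P$ & $m/N$\\
$P$ passes without replacement & $\max\{1/M,\ (mMP^2)^{-1/3}\}$ & $m^{1/3}/N$\\
random access & $1/M$ & $1/N$
\end{tabular}
\end{center}
\begin{itemize}
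\item We give a bagged FW method that attains the middle row under random reshuffling, up to a factor $\mathcal O(\kappa\log^5N)$ (Theorem \ref{thm:rr}). The constant $\kappa$ depends on the norm. It equals $1$ for the Euclidean norm, and is logarithmic in the dimension for $\ell_1$ and in the number of rows for the nuclear norm. In these norms, accuracy $\epsilon$ therefore costs $\widetilde{\mathcal O}(m+m^{1/3}\Gamma/\epsilon)$ gradient evaluations and LO calls. The same analysis gives the last row, which we need for comparison (Theorem \ref{thm:iid}). Classical FW attains the first row.

\item We prove that no entry of the table can be improved by more than a constant factor in sufficiently high dimension (Theorem \ref{thm:lower}). For the nuclear norm on matrices with $M+1$ rows, where $\kappa=\mathcal O(\log M)$, this holds for every randomized algorithm. The algorithm may have unlimited memory, evaluate many gradients per visit, query infeasible points and, in the middle row, choose its permutations adaptively. The instance is fixed in advance and the oracles are exact. For the Euclidean norm the bounds hold for methods of FW type, defined in Section \ref{sec:model}.
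\end{itemize}
In these settings the rate of \cite{shah} is thus optimal for the cyclic order, and random reshuffling is a nearly optimal way to order a pass. The rule that each summand is visited once per pass costs a factor $m^{1/3}$, up to logarithms, when $M=N$. The dimension of our hard instances is very large, so the lower bounds concern guarantees that do not depend on the number of columns, or on $d$ in the Euclidean case.

The exponent has a simple origin. A run of $T$ steps can reach error $1/T$ on the summands that it has not read, after reading about $T$ of them. It can be poor on those that it has read, since it cannot return to them, and this adds $T/m$ to the error. One pass has room for about $m/T$ runs, and averaging them reduces the added error to $(T/m)^2$. The two errors balance at $T=m^{2/3}$.\\

\textbf{Related Work:} The $\mathcal O(1/k)$ rate of FW and the matching bound on LO calls are classical \cite{frank,jag,lan}. For sums, variance reduction with independent sampling gives $\widetilde{\mathcal O}(m+\epsilon^{-2})$ gradient evaluations \cite{haz}, later improved to $\widetilde{\mathcal O}(m+\sqrt m/\epsilon)$ \cite{sarah}. Methods that store gradients of linear prediction losses are studied in \cite{lu,neg}. In the Euclidean norm, gradient sliding \cite{lanzhou,haz} saves further gradients by simulating projections. Sliding is not of FW type, and it is covered only by our nuclear norm lower bound. We know of no earlier FW guarantee under reshuffling whose dependence on $m$ is better than that of \cite{shah}.

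Reshuffling improves stochastic gradient descent after sufficiently many passes \cite{gur,mish}. Particular algorithms can also suffer from it \cite{desa}. The result closest in spirit to ours is \cite{koren}, where one pass of stochastic gradient descent on nonsmooth losses performs badly on the samples that it has used. For shuffled variance reduction, the bounds in \cite{mal} are weaker than those for independent sampling, and the recent account \cite[Section 3.6]{rrnew} reports that no lower bound specific to shuffling is known. To our knowledge, Theorem \ref{thm:lower} gives the first polynomial separation of the two sampling rules for smooth convex sums that is valid for all algorithms in its oracle model.

Several ingredients come from earlier work. Gradient estimators on a binary tree were used for private FW in \cite{asi}. We analyze ours by applying the last iterate argument of \cite{sz} to the dual values of FW, in line with the duality described in \cite{bach}. Comparing used and unused samples follows \cite{shamir}. The outer loop is a contracting point method \cite{doikov}, and the stabilizing effect of averaging over subsamples is known from bagging \cite{breiman,elis}. The lower bound uses the simplex example of \cite{jag,lan} and random rotations as in \cite{ws}. It also borrows two ideas from learning theory: directions attached to subsets of the data \cite{feldman}, and answers that reveal which samples were used \cite{hu}.

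\section{Background}
This section recalls FW, fixes the oracle model and records a sampling inequality. We write $\|\cdot\|_*$ for the dual norm, $|\cdot|$ for the Euclidean norm, $[m]=\{1,\dots,m\}$, and $\avg_{i\in I}$ for the mean over a set or list $I$.

\subsection{Frank-Wolfe}
\textbf{Assumption 1:}

i) [\textit{Smoothness}] Each $f^i$ is convex on $\R^d$, and $\|\nabla f^i(x)-\nabla f^i(y)\|_*\le L\|x-y\|$.

ii) [\textit{Oracle}] The set $\Omega$ is given by a point $x_0\in\Omega$ and a fixed map $\LO$ with $\LO(g)\in\operatorname{argmin}_{w\in\Omega}\ip gw$.\\

Assumption 1 is in force throughout, and $\alpha_k:=\frac2{k+1}$.

\begin{algorithm}[H]
\textbf{Initialize:} $x_1=x_0$.

\textbf{For} $k=1,2,\dots$ \textbf{do}:
\begin{enumerate}
\item Compute $\nabla f(x_k)$ in one pass, and set $w_k=\LO(\nabla f(x_k))$.
\item Set $x_{k+1}=(1-\alpha_k)x_k+\alpha_kw_k$.
\end{enumerate}
\textbf{end for}
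\caption{Classical Frank-Wolfe}
\end{algorithm}

The first step gives $f(x_2)-f^*\le\Gamma/2$. After $P$ passes in any order the error is $\mathcal O(\Gamma/P)$ \cite{jag}.

\subsection{Incremental methods}\label{sec:model}
An algorithm knows $m$, the norm, $L$, $C_\Omega$ and $x_0$, and may use randomness. It makes a sequence of \emph{visits} to indices in $[m]$. During a visit to $i$ it may make first order queries, which return $f^i(x)$ and $\nabla f^i(x)$ at points $x$ of its choice. It may call $\LO$ at any time. We distinguish three kinds of access.
\begin{itemize}
\item \emph{Cyclic.} The visits form $P$ passes, each in the order $1,\dots,m$.
\item \emph{Without replacement.} The visits form $P$ passes, each containing every index once. The order may be random or chosen adaptively. \emph{Random reshuffling} is the case of independent uniform permutations.
\item \emph{Random access.} Any index may be visited at any time.
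\end{itemize}
An algorithm is of \emph{FW type} if its LO queries are linear combinations of gradients already received, and its first order query points and output are convex combinations of $x_0$ and earlier LO answers. All algorithms in this paper are of this type, as is the incremental method of \cite{shah}.

\subsection{Sampling in a normed space}
Let $\kappa\ge1$ be such that
\begin{equation}\label{type}
\E\Big\|\sum_l\sigma_lz_l\Big\|_*^2\le\kappa\sum_l\|z_l\|_*^2
\end{equation}
for all vectors $z_l$ and independent uniform signs $\sigma_l$. For the Euclidean norm $\kappa=1$. The Schatten $q$-norm with $q\ge2$ satisfies (\ref{type}) with constant $q-1$ \cite{bcl}. Taking $q=2+2\ln J$ shows that $\kappa=e(1+2\ln J)$ is valid when $\|\cdot\|$ is the nuclear norm on matrices with $J$ rows, or the $\ell_1$ norm on $\R^J$.

We consider a list $S=(i_1,\dots,i_s)$ and a reference set $R$ of one of two kinds:
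\begin{itemize}
\item[(W)] $s\le m/2$, $S$ is a uniformly random list of distinct indices, and $R=[m]\setminus S$;
\item[(I)] the entries of $S$ are independent and uniform, and $R=[m]$.
\end{itemize}

\begin{lem}\label{lem:sample}
In either case, let $I$ be a block of consecutive entries of $S$ at fixed positions. Let $z_1,\dots,z_m$ be determined by the entries preceding $I$ and by randomness independent of $S$. Then
\[
\E\Big\|\avg_{i\in I}z_i-\avg_{i\in R}z_i\Big\|_*^2\le\frac{4\kappa}{|I|}\,\E\avg_{i\in R}\|z_i\|_*^2 .
\]
\end{lem}
\begin{proof}
Draw a list $I'$ of length $|I|$ from $R$, without replacement in case (W) and with replacement in case (I). By Jensen's inequality, the left side does not decrease when $R$ is replaced by $I'$. Given the vectors $z_i$, exchanging the $l$-th entries of $I$ and $I'$ preserves their joint law. We may therefore attach independent signs to the differences $z_{I_l}-z_{I'_l}$ and apply (\ref{type}). Both $\E\|z_{I_l}\|_*^2$ and $\E\|z_{I'_l}\|_*^2$ equal $\E\avg_{i\in R}\|z_i\|_*^2$, and the bound follows.
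\end{proof}

\section{The algorithms}
For a differentiable function $\phi$, put
\[
L_\phi(y;x):=\phi(y)+\ip{\nabla\phi(y)}{x-y},\qquad D_\phi(x,y):=\phi(x)-L_\phi(y;x).
\]
If $\phi$ is convex and $L$-smooth on $\R^d$, then \cite[Theorem 2.1.5]{nest}
\begin{equation}\label{smooth}
\frac1{2L}\|\nabla\phi(x)-\nabla\phi(y)\|_*^2\le D_\phi(x,y)\le\frac L2\|x-y\|^2 .
\end{equation}
Fix a solution $x^*$ of (\ref{prob}), and let $\phi^i(x):=D_{f^i}(x,x^*)$. For nonempty $R\subset[m]$ define
\begin{equation}\label{FR}
F_R(x):=\ip{\nabla f(x^*)}{x-x^*}+\avg_{i\in R}\phi^i(x).
\end{equation}
This function is convex and $L$-smooth. Both of its terms are nonnegative on $\Omega$ and vanish at $x^*$. Moreover $F_{[m]}=f-f^*$. Finally, set
\[
h:=2+\lceil\log_2(mP)\rceil,\qquad b:=\lceil864\kappa h^3\rceil,\qquad\Lambda:=bh .
\]

\subsection{A run that is accurate on the unread summands}
Let $p(k)$ be obtained from $k\ge1$ by deleting the lowest one in its binary expansion. Thus $p(k)=0$ if $k$ is a power of two, and $p(k)>k/2$ otherwise. Algorithm \ref{alg:run} corrects the gradient estimate of time $p(k)$ with a batch of size proportional to $k-p(k)$. For $T$ a power of two, it reads
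\[
s(T):=b\sum_{k=1}^T(k-p(k))=bT\big(1+\tfrac12\log_2T\big)
\]
indices. For $T\le mP$ we have $bT\le s(T)\le\Lambda T$.

\begin{algorithm}[H]
\textbf{Input:} $y\in\Omega$; the gradient $\nabla f(y)$; a power of two $T$; a list $S$ of $s(T)$ indices.

\textbf{Initialize:} local variables $x_0=x_1=y$ and $g_0=\nabla f(y)$.

\textbf{For} $k=1,\dots,T$ \textbf{do}:
\begin{enumerate}
\item Let $I_k$ be the next $b(k-p(k))$ entries of $S$, and set
\[
g_k=g_{p(k)}+\avg_{i\in I_k}\big(\nabla f^i(x_k)-\nabla f^i(x_{p(k)})\big).
\]
\item Set $w_k=\LO(g_k)$ and $x_{k+1}=(1-\alpha_k)x_k+\alpha_kw_k$.
\end{enumerate}
\textbf{end for}

\textbf{Output:} $x_{T+1}$.
\caption{One run}\label{alg:run}
\end{algorithm}

\begin{thm}\label{thm:run}
Let $T\le mP$ be a power of two, and let $(S,R)$ be of kind (W) or (I) with $s=s(T)$. If $y$ is independent of $S$ and $\E f(y)-f^*\le18\Gamma/T$, then Algorithm \ref{alg:run} satisfies
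\[
\E F_R(x_{T+1})\le4\Gamma/T .
\]
\end{thm}

\begin{proof}
Write $F=F_R$ and $A_k=k(k+1)/2$, and define
\[
\xi_k:=g_k-\nabla F(x_k),\qquad d_k:=-\min_{w\in\Omega}L_F(x_k;w),\qquad\varepsilon_k:=kC_\Omega\|\xi_k\|_*+\Gamma .
\]
Convexity and $\min_\Omega F=0$ give $d_k\ge0$. The choice of $w_k$ gives $L_F(x_k;w_k)\le-d_k+C_\Omega\|\xi_k\|_*$. Since $A_k\alpha_k=k$ and $A_k(1-\alpha_k)=A_{k-1}$, the upper bound in (\ref{smooth}) yields
\begin{equation}\label{step}
A_kF(x_{k+1})\le A_{k-1}F(x_k)-kd_k+\varepsilon_k .
\end{equation}
For any $a\ge1$, the affine function $L_F(x_a;\cdot)$ is at least $-d_a$ on $\Omega$, so
\[
A_kL_F(x_a;x_{k+1})\ge A_{k-1}L_F(x_a;x_k)-kd_a .
\]
Subtracting this from (\ref{step}) and summing over $k=a,\dots,t$ gives
\begin{equation}\label{window}
0\le A_tD_F(x_{t+1},x_a)\le\sum_{k=a}^t\big(k(d_a-d_k)+\varepsilon_k\big).
\end{equation}
These inequalities hold for every realization of $S$, so the randomness of $F$ does not affect them.\\

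\noindent\textit{Claim:} If $t\le T$ and $\E\varepsilon_k\le2\Gamma$ for all $k\le t$, then
\begin{equation}\label{claim}
\E F(x_{t+1})\le\frac{4\Gamma}{t+1},\qquad\E d_t\le\frac{4h\Gamma}t .
\end{equation}

\noindent\textit{Proof of the claim:} Summing (\ref{step}) gives
\[
A_t\E F(x_{t+1})+\sum_{k\le t}k\,\E d_k\le2\Gamma t,
\]
which implies the first bound. Let $W_a=\sum_{k=a}^tk$ and $\mu_a=W_a^{-1}\sum_{k=a}^tk\,\E d_k$. The same inequality gives $\mu_1\le4\Gamma/t$. Since $W_a\ge(t-a+1)t/2$, (\ref{window}) gives $\mu_a\le\E d_a+4\Gamma/t$. Hence, for $a<t$,
\[
W_{a+1}\mu_{a+1}=W_a\mu_a-a\,\E d_a\le W_{a+1}\mu_a+4\Gamma a/t .
\]
As $W_{a+1}\ge a(t-a)$, we get $\mu_{a+1}\le\mu_a+\frac{4\Gamma}{t(t-a)}$. Therefore $\E d_t=\mu_t\le4\Gamma(2+\ln t)/t$, proving the claim.\\

It remains to prove $\E\varepsilon_k\le2\Gamma$ by induction on $k\le T$. Assume it for all smaller indices, and consider $\zeta_t:=\xi_t-\xi_{p(t)}$ for $1\le t\le k$. With $z_i=\nabla f^i(x_t)-\nabla f^i(x_{p(t)})$, we have
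\[
\zeta_t=\avg_{i\in I_t}z_i-\avg_{i\in R}z_i .
\]
Lemma \ref{lem:sample} applies, because $x_t$ and $x_{p(t)}$ depend only on $y$ and the earlier batches.

If $t$ is not a power of two, then $t\ge3$ and $a:=p(t)>t/2$. By (\ref{window}) and (\ref{claim}),
\[
\E D_F(x_t,x_a)\le\frac{(t-a)(8h+2)\Gamma}{A_{t-1}}\le\frac{27h\Gamma(t-a)}{t^2}.
\]
By (\ref{smooth}), $\avg_{i\in R}\|z_i\|_*^2\le2LD_F(x_t,x_a)$. The batch has size $b(t-a)$, so
\begin{equation}\label{edge}
\E\|\zeta_t\|_*^2\le\frac{216\kappa hL\Gamma}{bt^2}.
\end{equation}

If $t\ge2$ is a power of two, then $z_i=\nabla\phi^i(x_t)-\nabla\phi^i(y)$. Now (\ref{smooth}) gives $\avg_{i\in R}\|z_i\|_*^2\le4L(F(x_t)+F(y))$. We have $\E F(x_t)\le4\Gamma/t$ and $\E F(y)=\E f(y)-f^*\le18\Gamma/t$. Thus $\E\|\zeta_t\|_*^2\le352\kappa L\Gamma/(bt^2)$, which implies (\ref{edge}) since $h\ge2$. Also $\zeta_1=0$.

The initial error $\xi_0$ vanishes in case (I). In case (W),
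\[
\xi_0=\frac sm\Big(\avg_{i\in S}\nabla\phi^i(y)-\avg_{i\in R}\nabla\phi^i(y)\Big).
\]
Lemma \ref{lem:sample} with $I=S$, together with $s\ge bT$, gives $\E\|\xi_0\|_*^2\le144\kappa L\Gamma/(bT^2)$.

Finally, $\xi_k$ is the sum of $\xi_0$ and the $\zeta_t$ over the nonzero terms $t$ of the sequence $k,p(k),p(p(k)),\dots$. There are at most $h-1$ such terms, and each exceeds $k/2$. Consequently
\[
C_\Omega\,\E\|\xi_k\|_*\le h\sqrt{\frac{216\kappa h}b}\cdot\frac{2\Gamma}k\le\frac\Gamma k .
\]
This closes the induction, and (\ref{claim}) proves the theorem.
\end{proof}

\subsection{Bagged Frank-Wolfe with random reshuffling}
In case (W), Theorem \ref{thm:run} says nothing about the summands in $S$, which may contribute an error of order $s\Gamma/m$. Averaging $B$ runs on disjoint lists divides this term by $B$.

\begin{lem}\label{lem:bag}
Let $S_1,\dots,S_B\subset[m]$ be disjoint sets of size $s<m$, with complements $R_1,\dots,R_B$. For any $y_1,\dots,y_B\in\Omega$ with mean $\bar y$,
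\[
f(\bar y)-f^*\le\frac2B\sum_{r=1}^BF_{R_r}(y_r)+\frac{s\Gamma}{mB}.
\]
\end{lem}
\begin{proof}
Let $i\in S_r$, and let $y'$ be the mean obtained after replacing $y_r$ by $x^*$. Then $\|\bar y-y'\|\le C_\Omega/B$. Since $\|\nabla\phi^i\|_*^2\le2L\phi^i$ by (\ref{smooth}),
\[
\phi^i(\bar y)\le\phi^i(y')+\frac{\sqrt{2\Gamma\phi^i(y')}}B+\frac\Gamma{2B^2}
\le2\phi^i(y')+\frac\Gamma{B^2}
\le\frac2B\sum_{r':\,i\in R_{r'}}\phi^i(y_{r'})+\frac\Gamma{B^2}.
\]
The last step uses convexity and $\phi^i(x^*)=0$. If $i$ belongs to no $S_r$, convexity gives the same bound without the term $\Gamma/B^2$. Average over $i\in[m]$, noting that $Bs$ indices carry this term. Then add the linear term of (\ref{FR}), which is nonnegative at each $y_r$.
\end{proof}

Algorithm \ref{alg:bag} applies this averaging to runs of doubling length. Its outer loop repeats the procedure on shrinking copies of $\Omega$.

\begin{algorithm}[H]
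\textbf{Input:} a power of two $T$; a number $q$ of outer steps.

\textbf{Initialize:} $z_1=x_0$.

\textbf{For} $l=1,\dots,q$ \textbf{do}:
\begin{enumerate}
\item Define $\hat f^i(w)=f^i((1-\alpha_l)z_l+\alpha_lw)$ and $\hat f=\avg_{i\in[m]}\hat f^i$. Use one pass to compute $y=\LO(\nabla\hat f(x_0))$.
\item For $t=2,4,\dots,T$ (no iterations if $T=1$):
\begin{enumerate}
\item Compute $\nabla\hat f(y)$ in one pass.
\item Take the first $B=\lceil t\,s(t)/m\rceil$ consecutive segments of length $s(t)$ of the next pass. On each, apply Algorithm \ref{alg:run} to $\hat f$ for $t$ steps from $y$.
\item Replace $y$ by the mean of the $B$ outputs.
\end{enumerate}
\item Set $z_{l+1}=(1-\alpha_l)z_l+\alpha_ly$.
\end{enumerate}
\textbf{end for}

\textbf{Output:} $z_{q+1}$.
\caption{Bagged Frank-Wolfe}\label{alg:bag}
\end{algorithm}

\begin{thm}\label{thm:rr}
Suppose that $P\ge2h$ and $P\le M\le mP$. Put
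\[
q=\lfloor P/(2h)\rfloor,\qquad\theta=\min\{M/P,\ (mM/P)^{1/3}\},
\]
and let $T$ be the largest power of two not exceeding $\max\{1,\theta/(2\Lambda)\}$. Under random reshuffling, Algorithm \ref{alg:bag} uses at most $P$ passes, two gradient evaluations per visit and $M$ calls to $\LO$. Its output satisfies
\[
\E f(z_{q+1})-f^*=\mathcal O(\kappa h^5)\,\Gamma\max\Big\{\frac1M,\ \frac1{(mMP^2)^{1/3}}\Big\}.
\]
\end{thm}

\begin{proof}
We first check the budgets. Note that $\theta\le m^{2/3}$. For $2\le t\le T$ we have $s(t)\le\theta/2\le m/2$, and
\[
Bs(t)\le s(t)+\frac{t\,s(t)^2}m\le\frac m2+\frac{\theta^3}{8m}\le m .
\]
So the segments fit into a pass. An outer step takes $1+2\log_2T\le2h$ passes. If $T=1$ it makes one LO call. Otherwise it makes at most
\[
1+\sum_{t=2,4,\dots,T}\Big(t+\frac{\Lambda t^3}m\Big)\le2T+\frac{2\Lambda T^3}m\le\theta+\frac{\theta^3}{4m}\le\frac{2M}P
\]
calls. Both budgets are therefore respected.

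Fix $l$ and condition on the earlier outer steps. The functions $\hat f^i$ are $\alpha_l^2L$-smooth. Put $\hat\Gamma=\alpha_l^2\Gamma$ and $\hat f^*=\min_\Omega\hat f$. We show that after the stage of length $t$,
\begin{equation}\label{stage}
\E\hat f(y)-\hat f^*\le9\hat\Gamma/t .
\end{equation}
For $t=1$, that is, after Step 1, this is the bound for one classical FW step. At the start of stage $t\ge2$ the expected error is then at most $18\hat\Gamma/t$. Each segment of the new pass, considered alone, is of kind (W) and independent of $y$. Since $\LO$ is a fixed map, a run depends only on $y$ and its own segment. Theorem \ref{thm:run} thus applies to every run, and Lemma \ref{lem:bag} bounds the new expected error by
\[
\frac{8\hat\Gamma}t+\frac{s(t)\hat\Gamma}{mB}\le\frac{9\hat\Gamma}t .
\]
This proves (\ref{stage}).

Convexity gives $\hat f^*\le(1-\alpha_l)f(z_l)+\alpha_lf^*$. With $\nu_l=\E f(z_l)-f^*$, it follows that
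\[
\nu_{l+1}\le(1-\alpha_l)\nu_l+9\alpha_l^2\Gamma/T .
\]
Multiplying by $l(l+1)/2$ and summing gives $\nu_{q+1}\le36\Gamma/(Tq)$. Since $T\ge\theta/(4\Lambda)$ and $q\ge P/(4h)$, this is at most $576\Lambda h\,\Gamma/(\theta P)$, as required.
\end{proof}

\begin{rem}
The algorithm does not need $L$ or $C_\Omega$. Let $\epsilon\le\Gamma$, and suppress logarithms and factors depending on $\kappa$. The choice $M=mP$ reaches accuracy $\epsilon$ with $m+m^{1/3}\Gamma/\epsilon$ visits and LO calls. Alternatively, one can keep the classical number $\Gamma/\epsilon$ of LO calls and make $m+\sqrt m\,\Gamma/\epsilon$ visits.
\end{rem}

\subsection{Sampling with replacement}
With independent indices the reference set is all of $[m]$, and no averaging is needed.

\begin{thm}\label{thm:iid}
Suppose that $P\ge2h$ and $1\le M\le mP$. There is a random access method of FW type with at most $mP$ visits, two gradient evaluations per visit and $M$ calls to $\LO$ whose expected error is $\mathcal O(\kappa h^4)\Gamma/M$. Apart from at most $h$ full passes, it samples indices independently and uniformly.
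\end{thm}
\begin{proof}
Let $T$ be the largest power of two not exceeding $\max\{1,M/(4\Lambda)\}$. Start from $y=\LO(\nabla f(x_0))$. For $t=2,4,\dots,T$, compute $\nabla f(y)$ and replace $y$ by the output of a run of length $t$ on independent indices. By induction and case (I) of Theorem \ref{thm:run}, the expected error after stage $t$ is at most $4\Gamma/t$. There are at most $mh+M/2\le mP$ visits and $2T-1\le M$ oracle calls. Finally, $T\ge M/(8\Lambda)$.
\end{proof}

\section{Lower bounds}

\begin{thm}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Fix $L,C_\Omega>0$ and positive integers $m\ge2$, $P$, $M$ and $Q$ with $P\le M\le mP$. Define
\[
\epsilon_0=\begin{cases}
1/P&\text{for $P$ cyclic passes},\\
\max\{1/M,\ (mMP^2)^{-1/3}\}&\text{for $P$ passes without replacement},\\
1/M&\text{for random access}.
\end{cases}
\]
\begin{enumerate}
\item[(i)] Let $n$ be sufficiently large in terms of $m,P,M,Q$, and equip the $(M+1)\times(M+1)n$ matrices with the nuclear norm. Consider any randomized algorithm with the given access that makes at most $M$ calls to $\LO$ and $Q$ first order queries. There is an instance satisfying Assumption 1 on which, with probability at least $1/2$, its output $\hat x$ is infeasible or satisfies
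\[
f(\hat x)-f^*\ge c_0\Gamma\epsilon_0 .
\]
\item[(ii)] The same conclusion holds for algorithms of FW type in a Euclidean space of sufficiently high dimension.
\end{enumerate}
\end{thm}

The instances are built on a tree. To obtain the point of $\Omega$ attached to a child, the algorithm must evaluate a gradient using the point attached to its parent. Different summands lead to different children, so a node records which summands were used to reach it. We can then arrange that further progress requires one of those summands again.

By rescaling, it suffices to treat $L=5$ and $C_\Omega=4$.

\subsection{Instances built on a tree}
Let $\T$ be a tree whose nodes are words over $[m]$, whose root $o$ is the empty word, and whose leaves all have depth $M+1$. Its nodes are partitioned into \emph{classes}, each contained in one depth. We write $c(\nu)$ for the class of $\nu$. Each class $c$ has a nonempty set $H_c\subset[m]$ of \emph{holders}, and the children of a nonleaf $\nu$ are the words $\nu i$ with $i\in H_{c(\nu)}$. Particular trees are chosen in Section \ref{sec:trees}. Set
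\[
J=M+1,\qquad G=4\sqrt J,\qquad\tau=\frac1{8J},\qquad\eta=\frac\tau{5G^2(2J+1)},
\]
\[
\omega=\min\Big\{\frac\tau4,\frac1{12|\T|}\Big\},\qquad\rho=\frac\omega{\sqrt J}.
\]

Let $E$ be a Euclidean space with an orthonormal basis consisting of vectors $e_c$ for the classes, $e_\nu$ for the nodes, and $r_\nu$ for the nodes other than $o$. Define
\[
v_\nu=e_{c(\nu)}+e_\nu,\qquad u_{\nu i}=v_\nu+\eta r_{\nu i},
\]
and
\begin{equation}\label{Fi}
\Phi^i(z)=\max_{\lambda\ge0,\ \sum\lambda_\nu\le1}\Big\{\sum_\nu\lambda_\nu\big(\ip{u_{\nu i}}z-\tau\big)-\frac12\Big|\sum_\nu\lambda_\nu v_\nu\Big|^2\Big\}.
\end{equation}
The sums run over the nonleaves $\nu$ with $i\in H_{c(\nu)}$.

The function $\Phi^i$ is convex and nonnegative. It vanishes at $0$, and at $v_\nu$ for every leaf $\nu$. The $v_\nu$ are linearly independent, so the maximizer in (\ref{Fi}) is unique, and $\nabla\Phi^i(z)=\sum\lambda_\nu u_{\nu i}$ has length at most $2$. If $\lambda,\lambda'$ are the maximizers at $z,z'$, their optimality conditions give
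\[
\tfrac12|\nabla\Phi^i(z)-\nabla\Phi^i(z')|^2\le\Big|\sum(\lambda_\nu-\lambda'_\nu)v_\nu\Big|^2\le\ip{\nabla\Phi^i(z)-\nabla\Phi^i(z')}{z-z'},
\]
where the first inequality uses only $\eta\le1$. Thus $\Phi^i$ is $2$-smooth.\\

\noindent\textbf{The space.} Let $X=(\R^n)^J$, with norm $\|x\|=\sum_j|x^j|$ and dual norm $\max_j|g^j|$. Then $|x|\le\|x\|\le\sqrt J|x|$. Identify $x$ with the $J\times Jn$ matrix whose $j$-th row contains $x^j$ in the $j$-th block of $n$ columns and zeros elsewhere. Its nuclear norm is $\|x\|$. The projection $\Pi$ onto such matrices is an average of sign changes of rows and columns, so it does not increase the nuclear norm. Composing the summands and the oracle with $\Pi$ extends an instance on $X$ to all matrices and reveals nothing more. It therefore suffices to prove (i) on $X$.

Take linear isometries $U_1,\dots,U_J:E\to\R^n$. Let $\iota_jz\in X$ have $j$-th block $U_jz$ and all other blocks zero. Put
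\[
\cS x=\sum_jU_j^Tx^j,\qquad\text{so that}\quad|\cS x|\le\|x\|,\quad\cS\iota_jz=z .
\]

\noindent\textbf{The set.} Let $\Omega$ be the convex hull of the points $\iota_j(v_\nu\pm r_\nu)$, for all $j$ and $\nu\ne o$, and of the Euclidean balls of radius $\rho$ in $X$ about the points $\iota_jv_o$. Every point of $\Omega$ has norm at most $2$. Put $x_0=\iota_1v_o$ and $\LO(0)=x_0$.

For a query $g\neq0$, normalize to $|g|=1$ and put $z^j=U_j^Tg^j$. The minimum of $\ip g\cdot$ over the generators indexed by $(j,\nu)$ is
\[
\operatorname{val}(j,\nu)=\begin{cases}
\ip{z^j}{v_\nu}-|\ip{z^j}{r_\nu}|,&\nu\ne o,\\
\ip{z^j}{v_o}-\rho,&\nu=o.
\end{cases}
\]
The oracle selects a pair of least value and returns the corresponding minimizer, which is $\iota_j(v_\nu\pm r_\nu)$ or $\iota_jv_o-\rho g$. Ties are broken in a fixed order.\\

\noindent\textbf{The summands.} We modify $\Phi^i\circ\cS$ so that distant queries are uninformative. Let $\psi(x)=G\sqrt{G^2+|x|^2}-3G^2$, and set
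\[
f^i(x)=\max_{0\le t\le1}\Big\{(1-t)\Phi^i(\cS x)+t\psi(x)-\tfrac12G^2t^2\Big\}.
\]
This is a maximum of convex functions. With respect to $\|\cdot\|$, the function $\psi$ is $1$-smooth and $G$-Lipschitz, while $\Phi^i\circ\cS$ is $2$-smooth and $2$-Lipschitz. The maximizer $t$ is $(\psi-\Phi^i\circ\cS)/G^2$ clipped to $[0,1]$, and
\[
\nabla f^i=(1-t)\nabla(\Phi^i\circ\cS)+t\nabla\psi .
\]
Hence $f^i$ is smooth with constant $2+(G+2)^2/G^2\le5$.

On $\Omega$ we have $\psi<0$, so $f^i=\Phi^i\circ\cS$ there. Evaluating at $\iota_1v_\nu$ for a leaf $\nu$ shows that $f^*=0$. If $|x|\ge8G$, then $\Phi^i(\cS x)\le G|x|/2$ implies $t=1$, and the answer to a query at $x$ does not depend on the $U_j$. All other queries satisfy $\|x\|\le2G^2$.

\subsection{What the oracles reveal}
A \emph{state} is a pair $(O,K)$ of sets of nodes, called \emph{open} and \emph{unlocked}. We require that $o\in O\subset K\cup\{o\}$, that $|O|\le J$, and that every node of $K$ has a parent in $O$. Define
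\[
E_K=\operatorname{span}\{u_\nu:\nu\in K\}\ \subset\ E_{O,K}=\operatorname{span}\big(\{v_\nu:\nu\in O\}\cup\{r_\nu:\nu\in K\}\big).
\]
Write $z_c=\ip z{e_c}$ and $z_\nu=\ip z{e_\nu}$. Every $z\in E_{O,K}$ satisfies
\begin{equation}\label{invariant}
z_\nu=0\quad(\nu\notin O),\qquad\ip z{r_\nu}=0\quad(\nu\notin K\cup\{o\}),\qquad z_c=\sum_{\nu\in c\cap O}z_\nu .
\end{equation}
The last identity is the main property of the construction: a vector cannot involve a class without identifying an open node of that class.

\begin{lem}\label{lem:grad}
If $|z|\le2G^2$ and $\operatorname{dist}(z,E_{O,K})\le2G^2\eta$, then the maximizer in (\ref{Fi}) is supported on $O$.
\end{lem}
\begin{proof}
Let $\bar z$ be the projection of $z$ onto $E_{O,K}$, and put $\beta=5G^2\eta$. Fix a nonleaf class $c$ with $i\in H_c$. For $\nu\in c$ we have
\[
\ip{u_{\nu i}}z=\bar z_c+\bar z_\nu+\beta_\nu,\qquad|\beta_\nu|\le2G^2\eta(\sqrt2+1)\le\beta .
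\]
Let $\mu\ge0$ be a multiplier for the constraint $\sum\lambda_\nu\le1$. The optimality conditions read
\[
\lambda_\nu=(\bar z_\nu+\beta_\nu+\sigma)_+\quad(\nu\in c),\qquad\text{where }\sigma=\bar z_c-\tau-\mu-\sum_{\nu\in c}\lambda_\nu .
\]
Suppose that $\lambda_\nu>0$ for some $\nu\in c\setminus O$. Since $\bar z_\nu=0$, we get $\sigma>-\beta$. Then $\lambda_{\nu'}\ge\bar z_{\nu'}-2\beta$ for every $\nu'\in c\cap O$, and (\ref{invariant}) gives $\sum_{\nu'\in c}\lambda_{\nu'}\ge\bar z_c-2J\beta$. Hence $\sigma\le2J\beta-\tau=-\beta$, a contradiction.
\end{proof}

\begin{lem}\label{lem:lo}
There is $\delta_0>0$, independent of $n$ and the $U_j$, such that the following holds in every state. Suppose that $z^1,\dots,z^J$ have length at most one, that all are within $\delta_0$ of $E_{O,K}$, and that some $z^{j_0}$ is within $\delta_0$ of $E_K$. Then every pair $(j,\nu)$ of least value has $\nu\in K\cup\{o\}$.
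\end{lem}
\begin{proof}
First suppose that all the distances are zero. We show that the least value is negative. If $z^{j_0}=0$, then $\operatorname{val}(j_0,o)=-\rho$. Otherwise write $z^{j_0}=\sum_{\nu\in K}\gamma_\nu u_\nu$, and choose a deepest $\nu$ with $\gamma_\nu\ne0$. The vectors $v_{\nu'}$ occurring in this sum all belong to smaller depths than $\nu$. So $\ip{z^{j_0}}{v_\nu}=0$ and $\operatorname{val}(j_0,\nu)=-\eta|\gamma_\nu|<0$.

Now let $\nu\notin K\cup\{o\}$ and $c=c(\nu)$. By (\ref{invariant}), $\operatorname{val}(j,\nu)=z^j_c$. If this were the least value, it would be negative, and (\ref{invariant}) would give a node $\nu'\in c\cap O$ with $z^j_{\nu'}<0$. But then
\[
\operatorname{val}(j,\nu')\le z^j_c+z^j_{\nu'}<\operatorname{val}(j,\nu),
\]
a contradiction.

For the general case, fix the state and $j_0$. The tuples in the product of unit balls for which some $\nu\notin K\cup\{o\}$ attains the least value form a compact set. We have shown that it misses the subspace defined by $z^j\in E_{O,K}$ for all $j$ and $z^{j_0}\in E_K$. It is therefore at positive distance from that subspace. There are finitely many states and choices of $j_0$, so one $\delta_0$ serves for all.
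\end{proof}

The next lemma shows that random isometries keep arbitrary queries close to these subspaces. Consider a player who knows the restrictions of the $U_j$ to subspaces $V_j\subset E$. In each round the player submits $y\in X$ and is told every $U_j^Ty^j$. The $V_j$ may then be enlarged, as a function of the information available to the player, and the new restrictions are disclosed.

\begin{lem}\label{lem:rot}
Let the $U_j$ be independent and uniformly distributed isometries. Fix $0<\delta\le1$ and a number $Q'$ of rounds. If $n$ is sufficiently large in terms of $J,\dim E,\delta,Q'$, then with probability at least $1/2$ every submission satisfies
\begin{equation}\label{close}
\operatorname{dist}(U_j^Ty^j,V_j)\le\delta|y^j|\qquad\text{for all }j,
\end{equation}
where $V_j$ is taken at the time of submission.
\end{lem}
\begin{proof}
Condition on the player's randomness. Fix $j$ and omit it from the notation. Before a round, let $W\subset\R^n$ be spanned by $UV$ and the earlier submissions. Given the past, the law of $U$ is invariant under left multiplication by orthogonal maps that fix $W$ pointwise. This follows by induction on the disclosures. The vector $U^Ty$ is unchanged by maps that fix $y$, and conditioning an invariant law on $Uv$ leaves it invariant under the maps that also fix $Uv$.

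If the $l$-th submission is not in $W$, let $a_l$ be the unit vector in the direction of its component orthogonal to $W$. By invariance,
\[
\E\big[|U^Ta_l|^2\mid\text{past}\big]\le\frac{\dim E}{n-Q'-\dim E}.
\]
For large $n$, Markov's inequality and a union bound show that, with probability at least $1/2$, we have $|U^Ta_l|\le\delta/(2\sqrt{Q'})$ in all rounds and all blocks.

The $a_l$ are orthonormal. By induction, each submission has the form $y=Uv+a$, with $v$ in the current $V$ and $a$ in the span of the $a_l$ defined so far. On the above event $|U^Ta|\le\delta|a|/2$. Therefore
\[
|y|\ge|(I-UU^T)a|\ge|a|/2,\qquad|U^Ty-v|=|U^Ta|\le\delta|y|. \qedhere
\]
\end{proof}

We can now reduce the theorem to a counting problem. For a set $O$ of nodes, define its weight by
\[
w(O):=\sum_{c\,:\,c\cap O\ne\emptyset}\frac m{|H_c|}.
\]

\begin{prop}\label{prop:red}
Let the $U_j$ be independent and uniform, and let $n$ be sufficiently large. For any algorithm with at most $M$ calls to $\LO$ and $Q$ first order queries, with probability at least $1/2$ there is a set $O$ such that:
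\begin{enumerate}
\item[(a)] $O$ is a subtree containing $o$ and at most $M$ other nodes;
\item[(b)] for each word $i_1\cdots i_t\in O$, there are visits to $i_1,\dots,i_t$ whose positions in the sequence of visits are nondecreasing;
\item[(c)] the output $\hat x$ is infeasible or satisfies $f(\hat x)-f^*\ge1/(16w(O))$.
\end{enumerate}
\end{prop}

\begin{proof}
Apply Lemma \ref{lem:rot} with $\delta=\min\{\delta_0,\eta,\omega\}$ and $Q'=Q+M+1$. The player simulates the algorithm, submitting each query and finally the output. The player maintains a state $(O,K)$ and a set of \emph{marked} blocks. We take $V_j=E_{O,K}$ for marked $j$ and $V_j=E_K$ otherwise. Initially $O=\{o\}$, $K=\emptyset$, and only block $1$ is marked, which discloses $x_0$. The simulation stops if (\ref{close}) fails. We work on the event that it never does.

After a first order query to $f^i$ at $x$, unlock all existing children $\nu i$ of open nodes $\nu$. If $|x|\ge8G$, the answer is known already. Otherwise $\cS x$ has length at most $2G^2$ and is within $2G^2\delta$ of the old $E_{O,K}$. By Lemma \ref{lem:grad}, $\nabla\Phi^i(\cS x)$ lies in the new $E_K$. The player knows $\cS x$ and every $U_j$ on $E_K$, and so can compute the exact answer.

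Each LO call will mark at most one block. Since $J=M+1$, some block is unmarked before each call. For a nonzero query, Lemma \ref{lem:lo} therefore shows that the oracle selects a pair $(j,\nu)$ with $\nu\in K\cup\{o\}$. Open $\nu$ and mark $j$. The exact answer can again be computed from the disclosed information.

Property (a) follows because each call opens at most one node, whose parent is open. A node $\nu i$ is first unlocked during a visit to $i$, after $\nu$ has been opened. This gives (b).

For (c), suppose that $\hat x\in\Omega$, and put $z=\cS\hat x$. By the definition of $\Omega$,
\[
z=\sum_\nu\pi_\nu v_\nu+\sum_{\nu\ne o}\gamma_\nu r_\nu+\zeta,
\]
where $\pi$ is a probability vector, $\sum|\gamma_\nu|\le1$ and $|\zeta|\le\omega$. By (\ref{close}), $z$ is within $2\delta$ of $E_{O,K}$. Hence $\pi_\nu\le3\omega$ for $\nu\notin O$, and $O$ has $\pi$-mass at least $3/4$.

Let $\mathcal C$ be the set of classes meeting $O$. There are at most $J$ of them, and by (a) none contains a leaf. For $c\in\mathcal C$ put $\pi_c=\sum_{\nu\in c}\pi_\nu$ and $t_c=(\pi_c-2\tau)_+$. Then
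\[
1\ge\sum_{c\in\mathcal C}t_c\ge\tfrac34-2J\tau=\tfrac12 .
\]
For $\nu\in c$ and $i\in H_c$ we have $\ip{u_{\nu i}}z\ge\pi_c-\eta-2\omega\ge\pi_c-\tau$. In (\ref{Fi}), give weight $t_c/2$ to one node from each $c\in\mathcal C$ with $i\in H_c$. The corresponding $v_\nu$ are orthogonal and have squared length $2$, so
\[
\Phi^i(z)\ge\frac14\sum_{c\in\mathcal C:\ i\in H_c}t_c^2 .
\]
Averaging over $i$ and applying the Cauchy-Schwarz inequality gives
\[
f(\hat x)\ge\frac14\sum_{c\in\mathcal C}\frac{|H_c|}m\,t_c^2\ge\frac{(\sum_ct_c)^2}{4w(O)}\ge\frac1{16w(O)} .
\]
Since $f^*=0$, this proves (c).
\end{proof}

\subsection{Choice of the tree}\label{sec:trees}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For each kind of access we choose a tree on which (a) and (b) force $w(O)\le13/\epsilon_0$. Let $I_0=\{1,\dots,\lceil m/2\rceil\}$ and $I_1=[m]\setminus I_0$. Both sets have at least $m/3$ elements.

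\medskip\noindent\textit{Random access.} Make each depth a class, with holder set $[m]$. Then $w(O)\le M+1\le2M$. This tree also supplies the term $1/M$ for passes without replacement.

\medskip\noindent\textit{Cyclic passes.} Make each depth $t$ a class, with holder set $I_{t\bmod2}$. The letters of a word alternate between $I_0$ and $I_1$, so a pass in the order $1,\dots,m$ can supply at most two of them. Open nodes have depth at most $2P$, and $w(O)\le3(2P+1)\le9P$.

\medskip\noindent\textit{Passes without replacement.} Put $s=\lceil(mM/P)^{1/3}\rceil\le m$. For a depth $t$, let $t'$ be its remainder modulo $2s+1$.
\begin{itemize}
\item If $t'<2s$, the whole depth is one \emph{ordinary} class, with holder set $I_{t'\bmod2}$.
\item If $t'=2s$, two nodes are in the same \emph{special} class when they have the same ancestor at depth $t-s$. The holders are a fixed set of exactly $s$ indices containing the last $s$ letters of this ancestor.
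\end{itemize}
A word thus splits into periods of $2s+1$ letters. The first $2s$ letters of a period alternate between $I_0$ and $I_1$. The last letter comes from an $s$-element set containing the first $s$.

We claim that the visits in (b) for a complete period cannot lie in one pass. Suppose that they do. Consecutive letters among the first $2s$ differ, so their visits are strictly increasing. Since a pass visits each index once, these $2s$ letters are distinct. The holder set of the special class then consists precisely of the first $s$ letters. The last letter repeats one of them, and its visit is no earlier than that of letter $2s$. Some index is therefore visited twice in the pass, a contradiction.

It follows that an open word has at most $P-1$ complete periods. Hence $O$ meets at most $2sP$ ordinary classes, each contributing at most $3$ to $w(O)$.

For each special class meeting $O$, choose an open node in it and take this node together with its $s-1$ nearest ancestors. These $s$ nodes are open and differ from $o$. The sets obtained from different special classes are disjoint: at the same depth they descend from different nodes, and otherwise they occupy disjoint ranges of depths. By (a), $O$ meets at most $M/s$ special classes, each contributing $m/s$. Therefore
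\[
w(O)\le6sP+\frac{mM}{s^2}\le13\,(mMP^2)^{1/3}.
\]

\medskip\noindent\textit{Proof of (i).} Use the appropriate tree. By Proposition \ref{prop:red}, with probability at least $1/2$ the output is infeasible or has error at least $\epsilon_0/208$. This probability is over the $U_j$ and the randomness of the algorithm and its orders. By averaging, it is at least $1/2$ for some fixed $U_1,\dots,U_J$. Since $\Gamma=80$, we may take $c_0=1/16640$.

\medskip\noindent\textit{Proof of (ii).} Work directly in $E$, with $f^i=\Phi^i$, $x_0=\LO(0)=v_o$, and $\Omega$ the convex hull of $v_o$ and the points $v_\nu\pm r_\nu$. Let $\LO$ return the first minimizing generator in a fixed order, and update the state as in Proposition \ref{prop:red}. By induction, the query points of an FW type method lie in $E_{O,K}$ and have length at most $2$. By Lemma \ref{lem:grad}, its gradients, and hence its LO queries, lie in $E_K$. The first two paragraphs of the proof of Lemma \ref{lem:lo} apply with a single block, and for a nonzero query they do not use $\rho$. Thus (a) and (b) hold. The output is a convex combination of generators belonging to open nodes, so the proof of (c) applies with $\zeta=0$. The same three trees complete the proof.
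\end{proof}

\begin{rem}
The lower bound without replacement also covers a single random permutation reused in every pass, but Theorem \ref{thm:rr} needs fresh permutations. We have not determined the optimal rate for a single shuffle. We also leave open whether the separation persists in the Euclidean norm for methods that are not of FW type, and how small the dimension of a hard instance can be.
\end{rem}

\end{document}
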